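# Repeated Evidence without Timestamps: A Square-Root Bound on Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the disclosure game of Kolb and Zhou (2026), a sender obtains one piece of evidence about a binary Markov state. We let evidence arrive repeatedly, at a high Poisson rate $\mu$, and bound how much a Bayesian receiver can learn. Her loss is her mean squared error, discounted at the sender's rate. With timestamps, there is an equilibrium with loss $O(\mu^{-1}\log\mu)$. Without timestamps, every equilibrium has loss at least of order $\mu^{-1/2}$, and a bound of this order holds from every date onward. When the bad state is absorbing, the order is exact. It is attained by an equilibrium, supported by pessimistic off-path beliefs, in which the sender releases good evidence on a fixed schedule and falls silent for a while whenever he runs out. A receiver who can commit to real-valued actions recovers the loss $O(\mu^{-1}\log\mu)$ without timestamps.

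## 1 Introduction

Much favorable evidence comes as a stream. A firm announces new customers, a laboratory reports successful trials, and a sales manager books deals. Outsiders can often verify that each item is real, but not when it was obtained. The sender can therefore set items aside in good times and release them after conditions have turned, so that a steady flow of good news need not show that things are still going well.

Kolb and Zhou (2026) study undated evidence in a model where the state evolves and the sender obtains a single piece. They show that, for a high prior, he delays good evidence so that it will pass for recent. This distortion can be temporary, however. When the bad state is absorbing, their three-phase equilibrium ends in permanent transparency, and for low priors it gives the receiver everything that timestamps would. They report that the initial delay survives with several pieces of evidence, and they leave that game unsolved. How well can a receiver do without timestamps when evidence keeps arriving?

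We answer this question by changing one assumption in their model. The state still switches between good and bad, and the sender's flow payoff is still the receiver's belief that it is good. Evidence now arrives at every jump of a Poisson process with rate $\mu$. We measure the receiver's loss by her discounted mean squared error, using the sender's discount rate, and ask how fast it can fall as $\mu$ grows. With timestamps, immediate disclosure of good evidence is an equilibrium, and the loss is $O(\mu^{-1}\log\mu)$.

Our first main result is that, without timestamps and for large $\mu$, the loss is at least a constant times $\mu^{-1/2}$ in every equilibrium. A small loss $\ell$ thus requires an arrival rate of order at least $\ell^{-2}$, whereas order $\ell^{-1}\log(1/\ell)$ suffices with timestamps. The bound is explicit. It covers all interior priors, mixed strategies and arbitrary off-path beliefs, and it does not need an absorbing state. It also applies to the continuation loss from any date, so there is no final phase in which the missing timestamps cease to matter.

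The reason is that the sender can run his clock slowly. While the news is good, he can replay his evidence at speed $1-\varepsilon$, which makes good times appear to last longer. For $\varepsilon$ of order $\mu^{-1/2}$, the slowdown is hidden in the Poisson noise. It is deterred only if the receiver sometimes doubts a sender whose state really is good. For a Bayesian receiver, the expected amount of this doubt equals her loss.

Our second main result is that the order $\mu^{-1/2}$ is attained when the bad state is absorbing. We construct a pure-strategy equilibrium, with pessimistic beliefs after unscheduled disclosures, that runs in cycles. The sender is first silent. He then discloses a batch, keeping a hidden reserve of order $\sqrt\mu$ pieces. After that he releases one piece at a time, slightly faster than evidence arrives, until the reserve is exhausted and a new cycle begins.

Finally, the lower bound depends on the receiver's lack of commitment. If she can commit to an action rule, she again achieves a loss of $O(\mu^{-1}\log\mu)$. In this sense timestamps substitute for commitment.

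After reviewing related work, we set up the model in Section 2. Section 3 gives the benchmark with timestamps, and Section 4 presents the lower bound and the construction. Section 5 discusses commitment and the assumptions. Proofs are in the Appendix.

### Related literature

The closest paper is Kolb and Zhou (2026), from which we take the state process, the payoffs and the quadratic welfare criterion. Their Proposition 3 shows that some early delay is unavoidable for high priors, and their Section 5.3 reports an extension to multiple pieces with an absorbing bad state. Their argument tests a deviation against the conjecture of immediate disclosure. Ours has to work against every conjecture, and it bounds the size of the loss.

Both papers belong to the literature on disclosure with uncertain evidence that follows Dye (1985), including the dynamic models of Acharya, DeMarzo and Kremer (2011) and Guttman, Kremer and Skrzypacz (2014). Shin (2003) studies a manager who reports successes and hides failures, and Gao (2022) studies selective disclosure from a large dataset about a fixed state. In Kremer, Schreiber and Skrzypacz (2024) the state evolves, but evidence cannot be stored. In Gundogan and Bastopcu (2026), the sender commits to reporting rates about a Markov state. Saving good results for bad times is familiar from income smoothing (Fudenberg and Tirole, 1995).

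The statistical idea behind our deviation comes from the square-root law for covert communication (Bash, Goeckel and Towsley, 2013). Soltani, Goeckel, Towsley and Houmansadr (2015, Lemma 1) show that slowing a Poisson stream lets a relay buffer, without being detected, a number of packets of the order of the square root of the traffic. Their warden performs a hypothesis test, and there are no equilibrium conditions. We stop the slowdown so that the likelihood ratio is bounded on every path, and combine it with Bayes' rule to bound equilibrium welfare.

The on-path punishments in our construction are in the spirit of Green and Porter (1984) and Radner (1985). The difficulty here is that the receiver cannot choose a punishment, because the sender's payoff must equal her posterior at every on-path history.

## 2 Model

Time is continuous. A hidden state $\theta_t\in\{0,1\}$ leaves state $i$ at rate $\lambda_i$, where $\lambda_1>0$ and $\lambda_0\ge0$. The prior is $p_0=\Pr(\theta_0=1)\in(0,1)$. Write

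$$\Lambda=\lambda_0+\lambda_1,\qquad p^*=\lambda_0/\Lambda,\qquad \phi_t=\Pr(\theta_t=1)=p^*+(p_0-p^*)e^{-\Lambda t}.$$

The sender privately obtains a piece of evidence at each jump of a Poisson process $N$, which has rate $\mu$ and is independent of the state. A piece obtained at date $s$ is *good* if $\theta_s=1$ and *bad* otherwise. He observes nothing else about the state. At any time he may disclose any of the pieces he holds, and each piece can be disclosed only once. The receiver sees when each piece is disclosed and whether it is good or bad. With *timestamps* she also sees when it was obtained; with *no timestamps* she does not.

Let $\pi_t$ be the receiver's belief that $\theta_t=1$. The sender maximizes $\mathbb E\int_0^\infty e^{-rt}\pi_t\,dt$, where $r>0$. A strategy determines his disclosures as a nonanticipating function of his private history and a private randomization.

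An *equilibrium* is a perfect Bayesian equilibrium. The sender's strategy is optimal after every private history. The receiver's belief comes from a distribution over evidence histories compatible with what has been disclosed, and it obeys Bayes' rule where possible. Equilibria exist without timestamps. For example, permanent silence is one if any disclosure persuades the receiver that the sender has also just obtained a bad piece.

**Receiver loss.** The receiver takes the action $\pi_t$ and suffers a quadratic loss. Define

$$\ell_t=\mathbb E[(\pi_t-\theta_t)^2],\qquad L_T=\int_T^\infty e^{-r(t-T)}\ell_t\,dt,\qquad L=L_0 .$$

In equilibrium, $\pi_t$ is the conditional expectation of $\theta_t$ given the public history. Hence $\mathbb E[\theta_t\pi_t]=\mathbb E[\pi_t^2]$, and

$$\mathbb E[\pi_t]=\phi_t,\qquad \ell_t=\mathbb E[\theta_t(1-\pi_t)].\tag{1}$$

The first identity fixes the sender's ex ante payoff, as in Lemma 4 of Kolb and Zhou (2026). The second says that the receiver's error equals the expected amount by which she underrates the good state.

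In asymptotic statements, $\mu\to\infty$ while $(p_0,\lambda_0,\lambda_1,r)$ stay fixed.

## 3 Timestamps

We start with an elementary benchmark. With timestamps, a receiver who expects immediate disclosure of good evidence only needs the latest date she has seen. An additional good piece can only raise her belief, and an additional bad piece can only lower it. The sender therefore has no use for a reserve. This is the behavior that Kolb and Zhou anticipate for good evidence.

**Proposition 1.** *With timestamps, there is an equilibrium in which good evidence is disclosed on arrival and bad evidence is never disclosed. In this equilibrium, $L=O(\mu^{-1}\log\mu)$.*

## 4 No timestamps

Without timestamps, the receiver has to form beliefs about the sender's hidden stock of evidence as well as about the state. We first give a bound that does not require solving for these beliefs. We then construct an equilibrium in which they can be computed.

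### 4.1 Lower bound: slowing the clock

Suppose that, from some date $T$, the sender feeds his evidence into his equilibrium strategy at speed $1-\varepsilon$, and returns to normal speed at the first bad piece. This is feasible because every piece is used after it really arrives. The public record then looks as if it came from a world in which the good spell lasted longer by a fraction of about $\varepsilon$. A receiver who tracked that world accurately would raise the sender's payoff by an amount of order $\varepsilon$.

The deviation removes about $\varepsilon\mu$ pieces per unit of time from a count with standard deviation $\sqrt\mu$. For $\varepsilon$ of order $\mu^{-1/2}$, the two worlds are therefore statistically close. This alone is not enough, because the receiver's doubt could be concentrated on rare histories that the slowdown makes much more likely. But the sender sees the count, so he can also end the slowdown before any history becomes more than twice as likely as it is in equilibrium. By (1), the receiver's doubt then costs him at most $2L_T$. In equilibrium, this cost must offset the gain.

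**Theorem 1 (Square-root lower bound).** *Let $\gamma=r+\lambda_1$, and suppose that $\mu\ge\max\{2\gamma,\,8\Lambda^2/\gamma\}$. In every equilibrium without timestamps and for every $T\ge0$,*

$$L_T\;\ge\;\frac1{r+\Lambda}\sqrt{\frac{\gamma}{2\mu}}\left(\frac{\lambda_1\phi_T}{4\gamma}-\frac{\lambda_0}{\mu}\right).\tag{2}$$

The deviation never leaves the equilibrium path, so no choice of off-path beliefs can weaken the bound. There is also no threshold for the prior. With one piece of evidence and $\lambda_0=0$, any prior $p_0\le r/(r+\lambda_1)$ supports the timestamps outcome (Kolb and Zhou, 2026, Theorem 2). With repeated evidence, every equilibrium is worse than that of Proposition 1 by a factor of order at least $\sqrt\mu/\log\mu$.

When the good state recurs, the bound also applies to the undiscounted long-run error. This follows from $\phi_T\to p^*$ and the inequality $\int_0^U L_T\,dT\le r^{-1}\int_0^U\ell_t\,dt+r^{-2}$.

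**Corollary 1.** *Let $\lambda_0>0$ and let $\mu$ be as in Theorem 1. In every equilibrium without timestamps,*

$$\liminf_{U\to\infty}\frac1U\int_0^U\ell_t\,dt\;\ge\;\frac r{r+\Lambda}\sqrt{\frac{\gamma}{2\mu}}\left(\frac{\lambda_1p^*}{4\gamma}-\frac{\lambda_0}{\mu}\right).$$

### 4.2 Attaining the bound: schedules and silences

Theorem 1 uses only one deviation, and others might have forced a much larger loss. We show that they do not when $\lambda_0=0$, the case in which Kolb and Zhou construct their three-phase equilibrium.

Fix integers $n\ge2$ and $K\ge2$, and set

$$\delta=\frac{1-1/n}{\mu},\qquad I=Kn.$$

**Definition 1.** In the *$(n,K)$ schedule*, play is divided into cycles, the first of which starts at date $0$. *Step $i$* of a cycle occurs $i\delta$ units of time after its start.

- *Silence.* Nothing is due before step $I$.
- *Batch.* At step $I$, a batch of $I-n+1$ good pieces is due. If it is not delivered, nothing is ever due again.
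- *Release.* After the batch, one good piece is due at each step $i>I$. At the first step at which it is not delivered, called a *miss*, a new cycle starts.

The sender delivers what is due whenever he holds enough good pieces, and discloses nothing else. After any other disclosure, the receiver believes that he has obtained a bad piece, so her belief is $0$ forever, and he discloses nothing further. At all other histories she follows Bayes' rule.

**Theorem 2 (The bound is attained).** *Assume $\lambda_0=0$, and fix an integer $K\ge2$ with $K>4\lambda_1/r$. For every sufficiently large $\beta$, there are constants $\bar\mu$ and $B$ such that, for all $\mu\ge\bar\mu$, the $(n,K)$ schedule with $n=\lceil\beta\sqrt\mu\,\rceil$ is an equilibrium without timestamps and has $L\le B/\sqrt\mu$.*

Together, the two theorems determine the order of the smallest loss.

**Corollary 2.** *If $\lambda_0=0$, the infimum of $L$ over all equilibria without timestamps is $\Theta(\mu^{-1/2})$.*

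#### 4.2.1 Equilibrium construction

In the good state, the sender collects about $Kn$ pieces during the silence and keeps about $n$ after the batch. If the state turns bad, this reserve lets him stay on schedule for a time of about $n/\mu$. During the release phase, the receiver's belief is therefore below $1$ by an amount of order $\lambda_1n/\mu$. The schedule runs slightly faster than evidence arrives, which keeps the expected reserve of order $n$ however long the cycle has lasted.

A reserve of order $\sqrt\mu$ is sometimes exhausted by chance while the state is good. The probability of this does not vanish as $\mu$ grows, so misses must be forgiven. Forgiveness, however, creates a new temptation. A miss tells the receiver that the reserve is empty, which makes later disclosures look more recent, so the sender might miss on purpose.

The silence and the batch remove this temptation. When $\beta$ is large, most misses come from the bad state, and the belief during the ensuing silence is low. The batch then takes away most of the pieces collected in the meantime.

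To see the trade-off, compare missing now with missing one step later. Once both silences are over, the two plans face the same cumulative requirement at every date. The main effect of postponing the miss is thus to move one step of high belief from just after the silence to just before it. Because of discounting, this gains about $\delta\cdot rKn/\mu$. The belief on that step may be lower before the miss than after the batch, which costs at most about $\delta\cdot4\lambda_1n/\mu$. This explains the condition $K>4\lambda_1/r$. The proof shows that the remaining effects are smaller when $\beta$ is large, uniformly over the sender's private histories.

## 5 Discussion

### 5.1 Commitment

In a broad class of static evidence games, the receiver gains nothing from commitment (Glazer and Rubinstein, 2006; Hart, Kremer and Perry, 2017). Here commitment changes the order of her loss. Suppose she commits to an action $a_t\in\mathbb R$ as a function of the public history. The sender's flow payoff is $a_t$, and her loss is $\int_0^\infty e^{-rt}\mathbb E[(a_t-\theta_t)^2]\,dt$.

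**Proposition 2.** *For any $\lambda_0\ge0$, there is an action rule without timestamps under which the sender optimally discloses good evidence on arrival and the receiver's loss is $O(\mu^{-1}\log\mu)$.*

The rule keeps an account, much like the quota mechanisms of Jackson and Sonnenschein (2007) and Frankel (2016). It credits the sender $1/\mu$ for each good piece and settles the balance gradually. Actions are then distorted by about $\mu^{-1/2}$, at a quadratic cost of about $1/\mu$. A Bayesian receiver cannot spread incentives thinly in this way. By (1), underrating the good state by $\mu^{-1/2}$ on average requires a mean squared error of the same order.

### 5.2 Modeling assumptions

The lower bound needs little beyond the absence of dates. The deviation applies the equilibrium strategy to a slowed copy of the sender's private history. The proof is therefore unchanged if he can also send cheap-talk messages, or if he observes the state. It is also unchanged if every piece carries a verifiable serial number, since slowing the clock preserves the order of the pieces. Certifying the order of evidence is no replacement for certifying its date.

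We have used a common discount rate. If the receiver discounts at a rate $\rho\le r$, her loss is at least $L$. The loss estimate for Theorem 2 holds for any $\rho\ge0$, so Corollary 2 covers this case as well. We do not determine the order of the smallest loss when $\rho>r$.

Theorem 2 assumes an absorbing bad state and uses pessimistic beliefs after unscheduled disclosures. Theorem 1 needs neither. It remains open whether the order $\mu^{-1/2}$ can be attained when $\lambda_0>0$, or under neutral off-path beliefs like those used by Kolb and Zhou. We also make no claim that the constant in (2) is sharp.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Let $\psi(u,x)$ be the value at time $u$ of the solution to

$$\dot y=\lambda_0(1-y)-\lambda_1y-\mu y(1-y),\qquad y_0=x.$$

This is the posterior of an observer who starts from the belief $x$ and learns that no good piece arrives for $u$ units of time. After every public history, let the receiver believe that no good piece has arrived since the latest timestamp she has seen. If that timestamp is $s$ and the piece shows state $x$, her belief is $\psi(t-s,x)$. If nothing has been disclosed, take $(s,x)=(0,p_0)$. These beliefs agree with Bayes' rule under the stated strategy.

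The function $\psi$ is increasing in $x$, and $\psi(t-s,x)=\psi(t-s',\psi(s'-s,x))$ for $s\le s'\le t$. Thus

$$\psi(t-s',0)\le\psi(t-s,x)\le\psi(t-s',1).$$

Adding a good piece to the disclosed set weakly raises the belief, and adding a bad piece weakly lowers it. After any history, disclosing all good pieces at once and no bad ones therefore maximizes the flow payoff at every date.

For $\mu>1$, let $\eta=\mu^{-1}\log\mu$, and let $\hat\theta_t$ indicate that a good piece was disclosed in $(t-\eta,t]$. If $t\ge\eta$, the state is constant on this window, and some piece arrives in it, then $\hat\theta_t=\theta_t$. Hence

$$\Pr(\hat\theta_t\ne\theta_t)\le\mathbf 1\{t<\eta\}+\Lambda\eta+1/\mu.\tag{3}$$

The posterior minimizes mean squared error, so $\ell_t$ obeys the same bound. Therefore $L\le\eta+(\Lambda\eta+1/\mu)/r$. ∎

### A.2 Proof of Theorem 1

Fix an equilibrium and a date $T$. Set $\varepsilon=\sqrt{\gamma/(2\mu)}$. The assumption on $\mu$ gives $\varepsilon\le1/2$ and $\Lambda\varepsilon\le\gamma/4$.

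**Step 1: The deviation.** Let $P$ be the law of the path $\omega=(\theta,N)$. For any path and $t\ge T$, define

$$D_t=(\mu+\Lambda)(t-T)-(N_t-N_T),\qquad H=\inf\{t\ge T:e^{\varepsilon D_t}\ge2\}.$$

Let $S$ be the minimum of $H$ and the first date after $T$ at which a bad piece arrives. Since $D$ has no upward jumps, $e^{\varepsilon D_t}\le2$ on $[T,H]$, with equality at $H$ if $H$ is finite.

Define the uniformly slowed path $\omega^\varepsilon_t=\omega_{t-\varepsilon(t-T)^+}$, and let $S^\varepsilon$ be the value of $S$ computed from it. Put

$$c(t)=t-\varepsilon\,(t\wedge S^\varepsilon-T)^+,\qquad\tilde\omega_t=\omega_{c(t)}.$$

Because $c(t)\le t$ and $S$ is a stopping time of the evidence record, the sender knows at date $t$ the evidence record of $\tilde\omega$ up to $t$. Every piece in that record is a real piece that he has already obtained. He can therefore apply his equilibrium strategy to this record instead of the true one.

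Let $Q$ be the law of $\tilde\omega$. Regard $\pi_t$ as the function of the path up to $t$ and the private randomization that the equilibrium induces. The randomization is independent of the path and has the same law under $P$ and $Q$. The deviation yields $\mathbb E_Q\int_0^\infty e^{-rt}\pi_t\,dt$.

**Step 2: The cost.** The paths $\tilde\omega$ and $\omega^\varepsilon$ agree up to $S^\varepsilon$, so they have the same value of $S$. By the strong Markov property, $Q$ differs from $P$ only in that all jump intensities are multiplied by $1-\varepsilon$ on $(T,S]$. For $t\ge T$, let $j_t$ count the arrivals and state switches in $(T,t\wedge S]$. The likelihood ratio for a change of intensities (Brémaud, 1981, Chapter VI), on paths up to $t$, is

$$\frac{dQ}{dP}\Big|_t=(1-\varepsilon)^{j_t}\exp\left(\varepsilon\int_T^{t\wedge S}(\mu+\lambda_{\theta_u})\,du\right)\le e^{\varepsilon D_{t\wedge S}}\le2.$$

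The first inequality uses $1-\varepsilon\le e^{-\varepsilon}$, $j_t\ge N_{t\wedge S}-N_T$ and $\lambda_{\theta_u}\le\Lambda$.

Since $\pi_t\ge\theta_t-\theta_t(1-\pi_t)$, this bound and (1) give $\mathbb E_Q[\pi_t]\ge\mathbb E_Q[\theta_t]-2\ell_t$. The deviation leaves payoffs before $T$ unchanged, and the expected equilibrium flow payoff is $\phi_t$. As the deviation is not profitable,

$$2L_T\ge\Gamma:=\int_T^\infty e^{-r(t-T)}\big(\mathbb E_Q[\theta_t]-\phi_t\big)\,dt.\tag{4}$$

**Step 3: The gain.** The function $f(t)=\mathbb E_Q[\theta_t]-\phi_t$ is absolutely continuous and has $f(T)=0$. For almost every $t>T$,

$$f'(t)=-\Lambda f(t)+\varepsilon\,\mathbb E_Q\big[(\lambda_1\theta_t-\lambda_0(1-\theta_t))\mathbf 1\{t<S\}\big].$$

Multiplying by $e^{-r(t-T)}$ and integrating gives

$$\Gamma=\frac{\varepsilon}{r+\Lambda}\,\mathbb E_Q\int_T^Se^{-r(t-T)}\big(\lambda_1\theta_t-\lambda_0(1-\theta_t)\big)\,dt.\tag{5}$$

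Only the path up to $S$ enters (5), so we may evaluate the expectation using $\omega^\varepsilon$. On that path, after $T$, arrivals are Poisson with rate $(1-\varepsilon)\mu$ and are independent of the state.

At most one bad piece arrives in $(T,S]$. The expected number of such pieces is $(1-\varepsilon)\mu\,\mathbb E\int_T^S(1-\theta_t)\,dt$. Hence

$$\mathbb E\int_T^S(1-\theta_t)\,dt\le2/\mu.\tag{6}$$

Next, $e^{\varepsilon D_t-\gamma(t-T)}$ is a supermartingale on the slowed path, because

$$\varepsilon(\mu+\Lambda)+(1-\varepsilon)\mu(e^{-\varepsilon}-1)\le\Lambda\varepsilon+\tfrac32\mu\varepsilon^2\le\gamma.$$

Optional stopping gives $\mathbb E[e^{-\gamma(H-T)}]\le1/2$. If the state is good throughout $[T,t]$ and $H>t$, then $\theta_t=1$ and $S>t$. The two conditions are independent, and the first has probability at least $\phi_Te^{-\lambda_1(t-T)}$. Therefore

$$\mathbb E\int_T^Se^{-r(t-T)}\theta_t\,dt\ge\phi_T\int_0^\infty e^{-\gamma u}\Pr(H>T+u)\,du=\phi_T\,\frac{1-\mathbb E[e^{-\gamma(H-T)}]}{\gamma}\ge\frac{\phi_T}{2\gamma}.\tag{7}$$

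Substituting (6) and (7) into (5), and then using (4), proves (2). ∎

### A.3 Proof of Theorem 2

We first estimate when the reserve runs out. We then compute beliefs, verify the sender's incentives and bound the loss.

Throughout, $\lambda_0=0$, $\lambda=\lambda_1$, $\beta\ge1$ and $n=\lceil\beta\sqrt\mu\,\rceil$. The letter $C$ denotes an absolute constant that may change between occurrences. In particular, it does not depend on $K$ or $\beta$. All statements are for sufficiently large $\mu$, where the threshold may depend on $K$, $\beta$ and the other parameters. A quantity is *negligible* if its absolute value is at most $e^{-cn}$ for some $c>0$ that does not depend on $\mu$, the step or the history. Since $\mu\le n^2$, a negligible quantity stays negligible when multiplied by a fixed power of $\mu$.

#### A.3.1 Exhaustion of the reserve

Consider a cycle that starts with no pieces in hand, and suppose that the state stays good forever. Let $M_i$ be the number of arrivals by step $i$. It is Poisson with mean $\nu i$, where $\nu=1-1/n$. By step $i\ge I$, a total of $i-n+1$ pieces is due. The first failure to deliver therefore occurs at step

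$$\tau=\min\{i\ge I:X_i\le0\},\qquad X_i=n+M_i-i.$$

The walk $X$ has negative drift, so $\tau$ is finite almost surely. Define

$$g_i=\Pr(\tau=i),\qquad G_i=\Pr(\tau>i),\qquad h_i=g_i/G_{i-1}.$$

We use two standard facts.

- *Chernoff bound.* If $Y$ is Poisson or binomial, then $\Pr(Y\le\mathbb EY-x)\le\exp(-x^2/(2\mathbb EY))$ for $x\ge0$.
- *Hitting-time theorem* (see van der Hofstad and Keane, 2008). Let a random walk have i.i.d. integer increments that are at least $-1$, and start at $x\ge1$. The probability that it first hits $0$ at step $j$ is $x/j$ times the probability that it is at $0$ at step $j$.

**Lemma 1.**

*(a) For $I\le i\le2I$, both $\Pr(X_i\le0)$ and $h_i$ are negligible.*

*(b) For all $i\ge I$, $h_i\le Cn^{-2}$ and $|h_{i+1}-h_i|\le Cn^{-4}$.*

*(c) For all $i\ge n^2$, $h_i\ge1/(3n^2)$.*

*Proof.* For $I\le i\le2I$, the event $X_i\le0$ requires $M_i\le\mathbb EM_i-(n-2K)$. Its probability is at most $\exp(-(n-2K)^2/(4Kn))$. A union bound gives $G_{2I}\ge1/2$, and (a) follows. This also proves (b) for $i<2I$.

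Now let $i\ge2I$. Applying the hitting-time theorem from step $I$ gives

$$g_i=\frac{\mathbb E[X_I^+\mathbf 1\{X_i=0\}]}{i-I}.$$

Conditional on $X_i=0$, the variable $M_I$ is binomial with parameters $i-n$ and $I/i$. So $X_I$ has conditional mean $n(i-I)/i\ge n/2$. By the Chernoff bound, its negative part has conditional mean at most $Ie^{-n/(8K)}$. Thus, up to a negligible relative error, $g_i$ equals

$$\bar g_i=\frac ni\Pr(X_i=0)=\frac ni\,\frac{e^{-\nu i}(\nu i)^{i-n}}{(i-n)!}.$$

Direct calculation gives

$$\log\frac{\bar g_{i+1}}{\bar g_i}=-\nu+\log\nu+(i-n-1)\log\Big(1+\frac1i\Big)-\log\Big(1-\frac n{i+1}\Big).$$

Since $i\ge4n$, expanding the logarithms yields, with an absolute implied constant,

$$\log\frac{g_{i+1}}{g_i}=-\frac1{2n^2}-\frac3{2i}+\frac{n^2}{2i^2}+O\Big(\frac1{n^3}+\frac n{i^2}+\frac{n^3}{i^3}\Big).\tag{8}$$

Suppose first that $i\ge n^2$. The three leading terms in (8) sum to a number in $[-\frac3{2n^2},-\frac1{2n^2}]$, and the error is $O(n^{-3})$. Hence

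$$1-\frac2{n^2}\le\frac{g_{i+1}}{g_i}\le1-\frac1{3n^2}.\tag{9}$$

Summing geometric series in $G_{i-1}=\sum_{j\ge i}g_j$ gives $1/(3n^2)\le h_i\le2/n^2$. This proves (c).

Suppose next that $2I\le i\le n^2$, and write $s=i/n^2$ and $k=i-n$. By Stirling's formula, $\Pr(M_i=k)$ is within an absolute constant factor of

$$k^{-1/2}\exp\left(-\int_k^{\nu i}\frac{y-k}{y}\,dy\right).$$

Here $\nu i-k=n(1-s)\ge0$. The integral is zero at $s=1$, and in general it is at least $(1-s)^2/(2s)\ge1/(2s)-1$. Consequently,

$$g_i\le Cn^{-2}s^{-3/2}e^{-1/(2s)},\qquad g_{n^2}\ge n^{-2}/C.$$

The second inequality and $h_{n^2}\le2/n^2$ imply $G_{i-1}\ge G_{n^2-1}\ge1/C$. Together with (8), this gives

$$h_i\le Cn^{-2}s^{-3/2}e^{-1/(2s)},\qquad\left|\frac{g_{i+1}}{g_i}-1\right|\le Cn^{-2}s^{-2}.\tag{10}$$

We now have $h_i\le Cn^{-2}$ for all $i\ge I$. Finally, the identity $h_{i+1}=h_i(g_{i+1}/g_i)/(1-h_i)$ implies

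$$|h_{i+1}-h_i|\le2h_i\left(\left|\frac{g_{i+1}}{g_i}-1\right|+h_i\right).$$

The right side is at most $Cn^{-4}$ by (9) and (10), because $s^{-7/2}e^{-1/(2s)}$ is bounded on $(0,1]$. ∎

#### A.3.2 Beliefs

Under the prescribed strategy, the sender holds no good pieces when a cycle starts. Delivery of the batch therefore proves that the state was good at that moment. By the Markov property, beliefs from then on do not depend on earlier cycles.

Let $q_i$ be the belief just after delivery at step $i\ge I$, and let $m_i$ be the belief just after a miss at step $i>I$. Every finite sequence of deliveries and failures allowed by Definition 1 has positive probability, so Bayes' rule applies to all of them. Between due dates, and after a failed batch, the belief decays at rate $\lambda$.

**Lemma 2.** *At all steps at which these beliefs are defined:*

*(a) $q_i\ge1-4\lambda n/\mu$.*

*(b) $q_{i+1}-q_i\le2\lambda/(n\mu)$.*

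*(c) $m_i\le C/(\lambda\beta^2)$ and $|m_{i+1}-m_i|\le C/(\lambda\beta^4\mu)$.*

*(d) The belief $m_{I+1}$ is negligible. For $\beta$ sufficiently large, so is the belief after a failed batch.*

*Proof.* Let $i>I$, and condition on delivery through step $i-1$. The probability that the state is good at step $i$ and the sender misses is

$$z_i=e^{-\lambda\delta}q_{i-1}h_i.$$

The conditioning event is determined by the history up to the arrival of the cycle's $(i-n)$th good piece, and the state is good at that moment. By the strong Markov property, another good piece eventually arrives with probability $\alpha=\mu/(\mu+\lambda)$. It arrives too late for step $i$ exactly when the state is good at step $i$, the sender misses, and a good piece arrives afterward. This has probability $\alpha z_i$. Delivery at step $i$ therefore has probability $\alpha(1-z_i)$.

Set $\kappa=\log(1+\lambda/\mu)-\lambda\delta$, so that $e^{\kappa}=e^{-\lambda\delta}/\alpha$. Bayes' rule gives

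$$q_i=q_{i-1}\,e^{\kappa}\,\frac{1-h_i}{1-z_i},\qquad m_i=\frac{z_i}{1-\alpha+\alpha z_i}.\tag{11}$$

For large $\mu$ we have $0<\kappa\le\lambda/(n\mu)$. In particular, $n^2\kappa\to0$.

*Part (a).* The first equation in (11) can be written as $1/q_{i-1}=e^\kappa[\alpha h_i+(1-h_i)/q_i]$. Iterating it gives, for $J>i\ge I$,

$$\frac1{q_i}=\alpha\sum_{j=i+1}^Je^{\kappa(j-i)}\frac{g_j}{G_i}+R_J,\qquad R_J=\frac{e^{\kappa(J-i)}G_J}{G_i\,q_J}=\frac1{q_i}\prod_{j=i+1}^J(1-z_j).$$

We claim that $R_J\to0$ as $J\to\infty$. Up to a factor independent of $J$, $R_J$ is $\alpha^{-J}$ times the probability of delivery through step $J$ in a cycle that starts in the good state. Such delivery requires $k=J-n+1$ good pieces to arrive within time $J\delta$. The probability that $k$ good pieces ever arrive is $\alpha^k$. Conditional on this, their interarrival times are i.i.d. exponential with mean $1/(\mu+\lambda)$, which exceeds $\delta$ for large $\mu$. The claim follows from the law of large numbers.

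Hence $1/q_i\le\mathbb E[e^{\kappa(\tau-i)}\mid\tau>i]$. By Lemma 1(c), conditional on $\tau>i$, the variable $\tau-i$ is stochastically dominated by $n^2$ plus a geometric variable with mean $3n^2$. Therefore

$$\frac1{q_i}\le\frac{e^{\kappa n^2}}{1-3\kappa n^2},\qquad\text{and so}\qquad q_i\ge1-4\kappa n^2\ge1-\frac{4\lambda n}\mu.$$

*Part (b).* Since $0\le z_i\le h_i$, equation (11) gives $1-h_i\le q_i/q_{i-1}\le e^\kappa$. This proves (b). With Lemma 1(b), it also gives $|q_i-q_{i-1}|\le Cn^{-2}$.

*Part (c).* We have $z_i\le Cn^{-2}$ and

$$|z_{i+1}-z_i|\le|h_{i+1}-h_i|+h_i|q_i-q_{i-1}|\le Cn^{-4}.$$

The map $z\mapsto z/(1-\alpha+\alpha z)$ vanishes at $0$, and its slope lies between $0$ and $1/(1-\alpha)\le2\mu/\lambda$. Part (c) follows from $n^2\ge\beta^2\mu$.

*Part (d).* The same slope bound gives $m_{I+1}\le2\mu h_{I+1}/\lambda$, which is negligible by Lemma 1(a). Take $\beta$ large enough that (c) gives $m_i\le1/2$. Every cycle then starts with a belief $x\le\max\{p_0,1/2\}$. The batch fails for sure if the state is bad at the start of the cycle. The belief after a failed batch is thus at most $xg_I/(1-x)$, which is negligible. ∎

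#### A.3.3 Incentive compatibility

An unscheduled disclosure yields a continuation payoff of $0$, so it is never better than permanent silence. After such a disclosure, every continuation is optimal. It remains to consider the choice between delivering and not delivering at due dates. This is a discrete-time decision problem with bounded, discounted payoffs, so it suffices to rule out one-shot deviations.

At step $I$, delivering the batch yields at least $1/(2\mu)$ over the next step, by Lemma 2(a). Not delivering yields a negligible payoff, by Lemma 2(d). So the sender delivers if he can.

Now fix any private history at a step $i>I$ at which he holds a good piece. Consider two plans, each of which returns to the prescribed strategy afterward:

- *Now:* miss at the current step.
- *Next:* deliver at the current step and miss at the following one.

**Lemma 3.** *Let $K>4\lambda/r$ and let $\beta$ be sufficiently large. For all sufficiently large $\mu$, Next yields a strictly higher expected payoff than Now at every such history.*

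*Proof.* Normalize the current date to $0$, and define

$$\xi=e^{-r\delta},\qquad w=\int_0^\delta e^{-(r+\lambda)t}\,dt,\qquad W=\int_0^{I\delta}e^{-(r+\lambda)t}\,dt.$$

A step that starts at belief $x$ is worth $wx$, and a silence that starts at belief $x$ is worth $Wx$.

Let $Y_j$ be the number of good pieces in hand at date $0$ plus the number arriving in $(0,j\delta]$. Let $E_j$ be the event $Y_j\ge j-n+1$. In the new cycle under Now, the total due by date $j\delta$ is $j-n+1$, for $j\ge I$. In the new cycle under Next, counting the piece delivered at date $0$, it is $1+(j-1)-n+1=j-n+1$, for $j\ge I+1$. The same events therefore govern both plans.

*Case 1: $E_I$ and $E_{I+1}$ both hold.* Let $J\ge I+2$ be the first index at which $E_J$ fails. It is finite almost surely, since only finitely many good pieces arrive. Under both plans, a further cycle starts at date $J\delta$ with no good pieces in hand. Up to the end of that cycle's silence, the payoffs are

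$$\begin{aligned}\text{Now:}&\quad Wm_i+w\sum_{j=I}^{J-1}\xi^jq_j+\xi^JWm_J,\\ \text{Next:}&\quad wq_i+\xi Wm_{i+1}+w\sum_{j=I+1}^{J-1}\xi^jq_{j-1}+\xi^JWm_{J-1}.\end{aligned}$$

The following batch is delivered under both plans or under neither. In the first case, all later beliefs coincide. In the second, both continuation payoffs are negligible.

*Case 2: $E_I$ fails.* Now yields $Wm_i$ plus a negligible amount. Next yields at least $wq_i+\xi Wm_{i+1}$.

*Case 3: $E_I$ holds, $E_{I+1}$ fails, and the state is bad at date $(I+1)\delta$.* Under Now, the sender delivers the batch, misses at step $I+1$, and fails the following batch. By Lemma 2(d), he obtains $Wm_i+w\xi^Iq_I$ plus a negligible amount. Next again yields at least $wq_i+\xi Wm_{i+1}$.

In the only remaining case, $E_{I+1}$ fails although the state is good throughout $[0,(I+1)\delta]$. Future arrival times are independent of the sender's history, so this case has probability at most $\Pr(X_{I+1}\le0)$. Payoffs lie in $[0,1/r]$, so its contribution is negligible by Lemma 1(a).

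Write $\bar m=\sup_jm_j$, $\Delta_m=\sup_j|m_{j+1}-m_j|$ and $\Delta_q=\sup_j(q_{j+1}-q_j)^+$. Combining the cases, the expected advantage of Next is, up to a negligible term, at least

$$w(q_i-\xi^I)-W(1-\xi)\bar m-2W\Delta_m-\frac{w}{1-\xi}\,\Delta_q.\tag{12}$$

We have $W\le Kn/\mu$, $1-\xi\le r/\mu$ and $w/(1-\xi)\le1/r$. Also, $\mu w\to1$ and $(\mu/n)(1-\xi^I)\to rK$. By Lemma 2, expression (12) is at least

$$\frac n{\mu^2}\left(rK-4\lambda-\frac{CKr}{\lambda\beta^2}-\frac{CK}{\lambda\beta^4}-\frac{2\lambda}{r\beta^2}-o(1)\right),$$

where the $o(1)$ term does not depend on the history. For large $\beta$, the bracket has a positive limit as $\mu\to\infty$. The bound is then of order $\mu^{-3/2}$ and outweighs the negligible terms. ∎

To complete the verification, let $\sigma_k$ be the plan that follows the prescribed strategy, except that it misses at step $i+k$ if the current cycle lasts that long. Then $\sigma_0$ is the one-shot deviation Now. The plans $\sigma_k$ and $\sigma_{k+1}$ differ only if the sender reaches step $i+k$ with a good piece in hand. At that point they are Now and Next, respectively. By Lemma 3, the payoff of $\sigma_k$ is nondecreasing in $k$. By discounting, it converges to the payoff of the prescribed strategy. The one-shot deviation is therefore unprofitable, and the schedule is an equilibrium.

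#### A.3.4 Receiver loss

Let $\mathbb E^0$ denote expectation when the state stays good forever. Since the bad state is absorbing, (1) gives

$$L=p_0\,\mathbb E^0\int_0^\infty e^{-\gamma t}(1-\pi_t)\,dt,\qquad\gamma=r+\lambda.$$

During release phases, $1-\pi_t\le4\lambda n/\mu+\lambda\delta\le5\lambda n/\mu$ by Lemma 2(a). Discounted to the start of its cycle, each silence contributes at most $Kn/\mu$. The possibility that the cycle's batch fails contributes at most $g_I/\gamma$.

Under $\mathbb E^0$, successive cycles are independent copies of one another until a batch fails, and each lasts $\delta\tau$. The expected discounted number of cycles is thus at most $1/(1-\mathbb E[e^{-\gamma\delta\tau}])$. Hence

$$L\le\frac{5\lambda n}{\gamma\mu}+\frac{Kn/\mu+g_I/\gamma}{1-\mathbb E[e^{-\gamma\delta\tau}]}.$$

By Lemma 1(b), $g_i\le Cn^{-2}$ for every $i$, so $\Pr(\tau>n^2/(2C))\ge1/2$. Since $\delta n^2\ge\beta^2/2$, the denominator is at least $\frac12(1-e^{-\gamma\beta^2/(4C)})$, which does not depend on $\mu$. Finally, $g_I$ is negligible. Therefore $L=O(n/\mu)=O(\mu^{-1/2})$. For a receiver with discount rate $\rho\ge0$, the same calculation applies with $\rho+\lambda$ in place of $\gamma$. ∎

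### A.4 Proof of Proposition 2

Let $V_t$ be the number of good pieces disclosed by date $t$, and define $\hat\theta_t$ as in Section A.1. The receiver commits to

$$a_t=\hat\theta_t+2r\,b_t,\qquad b_t=\int_0^te^{-r(t-s)}\left(\frac{dV_s}\mu-\hat\theta_s\,ds\right).$$

Since $V_t\le N_t$, Fubini's theorem applies almost surely under every strategy and gives

$$\int_0^\infty e^{-rt}a_t\,dt=\frac1\mu\int_0^\infty e^{-rs}\,dV_s.$$

The sender maximizes this by disclosing every good piece on arrival. His treatment of bad pieces affects neither player's payoff.

Under immediate disclosure, (3) holds and

$$b_t=\frac1\mu\int_0^te^{-r(t-s)}(dV_s-\mu\theta_s\,ds)+\int_0^te^{-r(t-s)}(\theta_s-\hat\theta_s)\,ds.$$

The first term is an integral against a compensated counting process with intensity at most $\mu$. Its second moment is at most $1/(2r\mu)$. By the Cauchy–Schwarz inequality and (3), the second term has second moment at most

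$$\frac1r\int_0^te^{-r(t-s)}\Pr(\hat\theta_s\ne\theta_s)\,ds=O(\mu^{-1}\log\mu),$$

uniformly in $t$. The result follows from $(a_t-\theta_t)^2\le2(\hat\theta_t-\theta_t)^2+8r^2b_t^2$ and (3). ∎
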